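# Post-selection inference for anonymous networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the density of connections between data-selected groups can be made valid for every selection rule by covering all groups at once. With $N$ agents, this requires a critical value of order $\sqrt N$. Clustering algorithms, centrality rankings and graph drawings, however, do not use the agents' identities. We ask whether intervals that are valid for every such *anonymous* rule can be shorter. In blockmodels with $K$ blocks and comparable link probabilities, the answer changes at $K=N^{1/4}$, up to logarithmic factors. Below this threshold, one interval with critical value $KN^{1/4}+N^{3/8}$ is valid for all anonymous rules, with no data withheld from selection. Above it, every valid interval needs a critical value of order $\sqrt N$. We also determine, up to logarithms, the best confidence level of any interval substantially shorter than a simultaneous one, and the minimax estimation error for $N^{1/8}\le K\le N^{1/4}$.

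## 1 Introduction

Claims that a network has a core, hubs or separate markets are usually claims about densities between groups, and those groups are usually found in the same network. Auerbach, Auerbach and McKenzie (2026), henceforth AAM, show that conventional intervals then fail. They construct intervals that cover all large groups simultaneously, and they argue that protection against arbitrary selection requires no less. The correction is expensive: it removes all of the evidence for market segments in their worker-flow application.

The necessity argument uses a rule that looks up the true density of each group and reports one that its interval misses. This rule must know which link probabilities belong to which named agents. The spectral algorithm that finds a spurious core in AAM's Figure 1 knows nothing of the kind. Indeed, any method can be denied this knowledge by shuffling the agents before the analysis begins.

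Does shuffling make universal post-selection inference cheaper? We show that this depends on how much else the analyst could know. The log-likelihood of a barely visible block structure fluctuates on the scale $\sqrt N$. If the unlabeled model can be described in much less than $\sqrt N$ bits, knowing it rarely helps the analyst, and short intervals exist. A longer description can act as a secret key, which lets the analyst undo enough of the shuffle to find structure that nobody else can verify. A blockmodel has about $K^2$ parameters, which gives the threshold $K=N^{1/4}$.

### 1.1 Organization of the paper

Section 2 gives the model and Section 3 defines anonymous selection. Section 4 constructs the interval, states its coverage, and gives lower bounds that apply to all intervals. Section 5 concludes. Proofs are in the appendix.

### 1.2 Related work

Berk et al. (2013) obtain universal validity from simultaneous coverage, and Kuchibhotla et al. (2018, Theorem 3.1) prove that the two are equivalent for unrestricted rules. AAM's Proposition 4 shows that their rate is optimal among simultaneous intervals containing the empirical density. Klopp and Verzelen (2019, Proposition 3) show that no estimator improves on the raw network in cut norm, even with two blocks. A blockmodel assumption alone therefore does not shorten simultaneous intervals.

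Existing ways to shorten them place demands on selection. Ancell, Witten and Kessler (2025) let the rule see only a thinned or noisy network, and Zrnic and Fithian (2024) use knowledge of the rule. Here the rule is unknown and sees every link.

Several of our ideas have precedents. Posterior statements are unaffected by selection (Dawid 1994), and empirical Bayes methods exploit this for sequences of means (Efron 2011; Woody, Padilla and Scott 2022). Treating a random relabeling as a prior goes back to compound decision theory (Robbins 1951). Our telescoping argument draws on the pinning lemma (Montanari 2008) and on the link between relative entropy and mismatched estimation (Verdú 2010). Those tools control an average over noise levels, whereas we need the level actually observed.

Our lower bound uses the second moment method for blockmodels (Banks et al. 2016). Secret keys and codes also drive lower bounds for answering many adaptive queries (Hardt and Ullman 2014; Elder 2016). To our knowledge, the threshold $N^{1/4}$ is new. It is distinct from the computational transition at $\sqrt N$ blocks studied by Chin et al. (2025).

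### 1.3 Motivating examples

In AAM's worker-flow example, segments are chosen by the Louvain algorithm, with the degree-corrected blockmodel as a motivating model. In their trade example, hubs are chosen by centrality. Rules of both kinds are anonymous when computed from the network being analyzed, including any search over tuning parameters. In their social network example, groups depend on recorded attributes. Remark 1 covers that kind of rule.

## 2 Model and inference problem

### 2.1 Model

Let $E$ be the set of unordered pairs of $N$ agents. Under $P_\mu$, the links $(Y_e)_{e\in E}$ are independent Bernoulli variables with means $\mu_e$. The constant $\Lambda\ge2$ is fixed, and the sparsity level $p\le1/(2\Lambda)$ may vary with $N$.

**Assumption 1.** The class $\mathcal F\subseteq[p/\Lambda,\Lambda p]^E$ of possible means is closed under relabeling the agents.

Our main example is the class $\mathcal F_K$ of blockmodels $\mu_{ij}=Q_{z_iz_j}$, with arbitrary $z\in[K]^N$ and symmetric $Q\in[p/\Lambda,\Lambda p]^{K\times K}$. Blocks need not be balanced, separated or recoverable. We also consider the degree-corrected class $\mathcal D_K$, in which $\mu_{ij}=\vartheta_i\vartheta_jQ_{z_iz_j}$ with $\vartheta_i\in[\Lambda^{-1/2},1]$ and $Q_{ab}\in[p,\Lambda p]$.

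### 2.2 Inference problem

Fix $c\in(0,1/2]$. Let $\mathcal G_c$ be the set of pairs $g=(g_1,g_2)$ of group indicators, each with at least $cN$ members. The parameter is AAM's undirected density
$$\theta_\mu(g)=\frac{\langle\mu,X(g)\rangle}{\langle1,X(g)\rangle},\qquad X(g)_{ij}=\frac{g_{i,1}g_{j,2}+g_{j,1}g_{i,2}}2 .$$
For fixed groups, the empirical density has a standard error of order $\sqrt p/N$. We say that the interval $\tilde\theta(Y,g)\pm\kappa\sqrt p/N$ has *critical value* $\kappa$. Its center $\tilde\theta$ may be any function of the network and the groups.

## 3 Post-selection inference

A selection rule draws $G\in\mathcal G_c$ from a distribution that depends on $Y$. It is *anonymous* if
$$P(G=\pi g\mid Y=\pi y)=P(G=g\mid Y=y)$$
for every permutation $\pi$ of the agents. Any procedure run on a uniformly shuffled network is anonymous.

The smallest error probability attainable with critical value $\kappa$ is
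$$\alpha^*(\kappa;\mathcal F)=\inf_{\tilde\theta}\ \sup_{\mu\in\mathcal F}\ \sup_{G\text{ anonymous}}P_\mu\Big(|\tilde\theta(Y,G)-\theta_\mu(G)|>\kappa\sqrt p/N\Big).$$
The interval is chosen without knowing the rule, while the rule may be tailored to $\mu$. Let $\kappa^*(\alpha;\mathcal F)=\inf\{\kappa:\alpha^*(\kappa;\mathcal F)\le\alpha\}$. Let $\rho^*(\mathcal F)$ be the corresponding minimax root mean squared error, in units of $\sqrt p/N$.

## 4 Main results

All statements are for sufficiently large $N$. The letter $C$ denotes constants that do not depend on $N$, $p$, $K$, $\mu$ or the rule.

### 4.1 Assumptions

Let $\bar P_\mu$ be the law of the network after a uniform shuffle.

**Assumption 2.** There is a set $\mathcal N\subseteq[p/\Lambda,\Lambda p]^E$ of size at most $e^{CN\log N}$ that approximates every $\mu\in\mathcal F$ entrywise to within $pN^{-5}$.

**Assumption 3.** There are a law $P_*$ and a number $R\ge1$ such that $\mathrm{KL}(\bar P_\mu\|P_*)\le R$ for all $\mu\in\mathcal F$.

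Assumption 2 allows a bounded number of parameters per agent. The number $R$ measures the information in the model once identities are removed. For $K\le\sqrt N$, Lemma 1 verifies both assumptions with
$$R=CK^2\log N\ \text{ for }\mathcal F_K,\qquad R=C\big(K^2+K(N^2p)^{1/3}\big)\log N\ \text{ for }\mathcal D_K .$$

### 4.2 The confidence interval

The construction treats the observed network as if a small fraction of its entries had been overwritten with noise. It then predicts what the overwritten entries would have said about the selected groups. If the fraction is below about $N^{-1/2}$, this fiction changes error probabilities only by a constant factor.

For $N^{3/8}\le\kappa\le\Lambda N\sqrt p$ and a large constant $C_1$, set
$$w=\kappa N\sqrt p,\qquad\eta=\frac{C_1\log N}{\kappa^2},\qquad J=\Big\lfloor\frac1{\eta\sqrt N\log N}\Big\rfloor .$$
For a probability $a$, write $a(1)=a$ and $a(0)=1-a$. Write $\langle\cdot,\cdot\rangle_A$ for a sum over $A\subseteq E$. Given a network $y$ and weights $X=X(g)$:

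1. Shuffle $(y,X)$ uniformly. Put each pair in $A$ independently with probability $1/2$. Draw $j$ uniformly from $[J]$.
2. Let $\nu\in\mathcal N$ maximize the likelihood of the entries outside $A$.
3. Consider the following Markov chain $Y^0,Y^1,\dots$. Entries outside $A$ never change, and they determine $\nu$. At each step, each entry $e\in A$ is independently replaced, with probability $\eta$, by a Bernoulli$(\nu_e)$ draw. Define
$$V_j=\sum_{e\in A}X_e(1-2Y^j_e)\,\nu_e(Y^j_e)\Big[\eta^{-1}\mathbf 1\{Y^{j-1}_e\ne Y^j_e\}-\nu_e(1-Y^j_e)\Big].$$
4. Let $\mathrm{med}_j(A,y,X)$ be a median of $V_j$ given $Y^j=y$, for the chain started from $P_*$. Compute $\langle\nu,X\rangle_A+\mathrm{med}_j(A,y,X)$.
5. Add the same quantity computed with $A^c$ in place of $A$. Let $T_\kappa(y,X)$ be a median of this sum over the random choices in step 1.

For other $\kappa$, put $T_\kappa=0$. Let $I_l=T_{2^l}\pm6\cdot2^lN\sqrt p$. Take the smallest $l\ge0$ for which $\bigcap_{m\ge l}I_m$ is nonempty, and let $T$ be the midpoint of that intersection. The center $\tilde\theta$ is $T/\langle1,X\rangle$, clipped to $[0,\Lambda p]$.

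### 4.3 Results

#### 4.3.1 Coverage results

**Proposition 1.** *Under Assumptions 1–3, for every $\mu\in\mathcal F$, every anonymous rule and every $\kappa>0$,*
$$P_\mu\Big(|\tilde\theta(Y,G)-\theta_\mu(G)|>\frac{\kappa\sqrt p}N\Big)\le C\beta(\kappa),\qquad\beta(\kappa):=\frac{R\sqrt N\log^2N}{\kappa^2}+\frac{N^{3/2}\log^4N}{\kappa^4}.$$

A critical value $o(\sqrt N)$ is therefore available whenever $R=o(\sqrt N/\log^2N)$. For example, in $\mathcal D_K$ with bounded $K$ and $Np\ge1$, a critical value of order $N^{5/12}(Np)^{1/6}\log^{3/2}N$ suffices.

**Remark 1.** Suppose the rule also uses an observed attribute with at most $K$ values. Proposition 1 and its proof apply with all permutations restricted to those that preserve the attribute. For $\mathcal F_K$ we still have $R=CK^2\log N$, since the table of block-by-attribute counts replaces the block sizes in Lemma 1.

#### 4.3.2 Optimality results

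We first record the simultaneous benchmark. Its rate is due to AAM and to Klopp and Verzelen. We give a short proof of the form we need.

**Proposition 2.** *Let $K\ge2$, $Np\ge1$ and fix $\alpha\in(0,1/2)$. The smallest critical value that gives simultaneous coverage $1-\alpha$ over $\mathcal G_c$, uniformly on $\mathcal F_K$, is of order $\sqrt N$.*

The next result shows that the first term of $\beta$ cannot be removed.

**Proposition 3.** *Let $K\ge\log N$ and $Np\ge1600\log K$.*

*(i) There is a constant $\varepsilon_0>0$ such that*
$$\alpha^*(\varepsilon_0\sqrt N;\mathcal F_K)\ge\frac1C\min\Big\{1,\frac{K^2}{\sqrt N\log^2N}\Big\}.$$

*(ii) For each $\alpha\in(0,1/2)$ there is a constant $C_\alpha$ such that $\kappa^*(\alpha;\mathcal F_K)\ge\sqrt N/C_\alpha$ whenever $K\ge C_\alpha N^{1/4}\sqrt{\log N}$.*

The proof hides a weak community structure under a random $\pm1$ connectivity matrix, which serves as the key. We tune the signal so that the log-likelihood ratio given the key is of order $K^2$. This is enough for someone who holds the key to recover part of the communities. It is too little to identify the key among exponentially many candidates.

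Together, the three propositions locate the threshold.

**Corollary 1.** *Fix $\alpha\in(0,1/2)$, and let $K\le N$ and $Np\ge1600\log N$. Then*
$$\kappa^*(\alpha;\mathcal F_K)\le C_\alpha\big(KN^{1/4}\log^{3/2}N+N^{3/8}\log N\big).$$
*In particular, $\kappa^*=o(\sqrt N)$ if $K=o(N^{1/4}/\log^{3/2}N)$. By contrast, $\kappa^*\asymp\sqrt N$ if $K\ge C_\alpha N^{1/4}\sqrt{\log N}$.*

They also give two exact exponents below the threshold.

**Corollary 2.** *Let $Np\ge1600\log N$ and fix $\varepsilon\in(0,\varepsilon_0]$. For $\log N\le K\le N^{1/4}$,*
$$\frac{K^2}{C\sqrt N\log^2N}\le\alpha^*(\varepsilon\sqrt N;\mathcal F_K)\le\frac{C_\varepsilon K^2\log^3N}{\sqrt N}.$$
*For $N^{1/8}\le K\le N^{1/4}$,*
$$\frac{KN^{1/4}}{C\log N}\le\rho^*(\mathcal F_K)\le CKN^{1/4}\log^2N .$$

## 5 Conclusion

When the unlabeled model is simple, protection against every anonymous analysis is polynomially cheaper than simultaneous coverage. In any class that contains the blockmodels with slightly more than $N^{1/4}$ blocks, the simultaneous rate is unavoidable. This remains true if the intervals need not contain the empirical density.

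Our interval establishes what is statistically possible. It requires exponential computation and a known class, and we have not optimized its constants. We have also not determined the exact order of $\kappa^*$ for fixed $\alpha$ below the threshold.

## A Proof of claims

### A.1 Terminology and notation

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $I$ is mutual information. We use the Hoeffding, Bernstein, bounded differences and Efron–Stein inequalities (Boucheron, Lugosi and Massart 2013), and three further standard facts.

**(F1)** If $Z$ is a sum of $n$ independent centered variables in $[-1,1]$ and $0\le\tau n\le1/4$, then $\mathbb Ee^{\tau Z^2}\le(1-2\tau n)^{-1/2}\le e^{2\tau n}$.

**(F2)** For any event $\mathcal E$, $\mathsf Q(\mathcal E)\le2\mathsf P(\mathcal E)+2\mathrm{KL}(\mathsf P\|\mathsf Q)$. This follows from $\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2\le\mathrm{KL}(\mathsf P\|\mathsf Q)$.

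**(F3)** A uniformly random symmetric $k\times k$ sign matrix has operator norm at most $C\sqrt k$ with probability at least $1/2$ (Vershynin 2018, Corollary 4.4.8).

### A.2 Lemmas

#### A.2.1 Lemmas for the coverage result

**Lemma 1.** *For $K\le\sqrt N$, the classes $\mathcal F_K$ and $\mathcal D_K$ satisfy Assumptions 2 and 3 with the values of $R$ in Section 4.1.*

*Proof.* There are $K^N$ labelings and at most $2N$ real parameters, so rounding gives Assumption 2.

For Assumption 3 we use the covering argument of Yang and Barron (1999). Round $Q$ to mesh $p/N$. In $\mathcal D_K$, also round each $\vartheta_i$ to mesh $1/n$, where $n=\lceil(N^2p)^{1/3}\rceil$. In $\mathcal F_K$, put $n=1$. The rounded mean $\mu^\circ$ satisfies
$$\mathrm{KL}(\bar P_\mu\|\bar P_{\mu^\circ})\le\mathrm{KL}(P_\mu\|P_{\mu^\circ})\le C\|\mu-\mu^\circ\|^2/p\le Cn .$$
The law $\bar P_{\mu^\circ}$ depends only on the rounded $Q$ and on the number of agents of each rounded type. There are thus at most $(CN)^{K^2}(N+1)^{K(n+1)}$ such laws. Let $P_*$ be their uniform mixture. Replacing $\bar P_{\mu^\circ}$ by $P_*$ adds at most the logarithm of this count to the divergence. ∎

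In Lemmas 2–4, fix $\mu\in\mathcal F$, $\kappa$ in the range of Section 4.2, and $j\in[J]$. Start the chain from $Y^0\sim P_\mu$. Put $d=\mu-\nu$ and $\epsilon=1/(\sqrt N\log N)$. Given $A$ and the entries outside $A$, the entries $Y^j_e$ for $e\in A$ are independent with means
$$\mu^j_e=\nu_e+(1-\eta)^jd_e,\qquad|\mu^j_e-\mu_e|\le\epsilon|d_e| .$$

**Lemma 2.** *With probability at least $1-2N^{-3}$, $\|d\|^2\le CpN\log N$. Also $\mathbb E\|d\|^2\le CpN\log N$.*

*Proof.* Let $\nu^0\in\mathcal N$ approximate $\mu$. The laws $P_\mu$ and $P_{\nu^0}$ are within $N^{-3}$ in total variation. The Hellinger affinity of two Bernoulli laws with means $a,b\le\Lambda p$ is at most $1-(a-b)^2/(8\Lambda p)$. Apply Markov's inequality to the square root of the likelihood ratio and average over $A$. For each $\nu'\in\mathcal N$, this gives
$$P_{\nu^0}(\nu=\nu')\le\exp\{-\|\nu'-\nu^0\|^2/(16\Lambda p)\}.$$
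A union bound proves the first claim. The second follows because $\|d\|\le\Lambda pN$ always. ∎

**Lemma 3.** *For every function $f$ with values in $[0,1]$, $\ \mathbb Ef(A,Y^0)\le C\,\mathbb Ef(A,Y^j)+CN^{-3}$.*

*Proof.* Condition on $A$ and the entries outside $A$, within the event of Lemma 2. The density of the law of $Y^0$ with respect to that of $Y^j$ is $\prod_{e\in A}(1+\zeta_e)$. Under the latter law, the $\zeta_e$ are independent and centered, with $|\zeta_e|\le C\epsilon$ and $\mathbb E\zeta_e^2\le C\epsilon^2d_e^2/p$.

For $s=\log N$ we have $s|\zeta_e|\le1$, so $\mathbb E(1+\zeta_e)^s\le\exp(s^2\mathbb E\zeta_e^2)$. The density therefore has $L^s$ norm at most $\exp(Cs\epsilon^2\|d\|^2/p)\le C$. Now use Hölder's inequality and $a^{1-1/s}\le e^3(a+N^{-3})$. ∎

**Lemma 4.** *Let $X\in[0,1]^E$ be drawn from a distribution that depends only on $Y^j$. If $C_1$ is large enough, then $P(|V_j-\langle d,X\rangle_A|>w)\le CN^{-3}$.*

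*Proof.* Condition on $A$, $X$ and $Y^j=y$. The events $\{Y^{j-1}_e\ne y_e\}$, $e\in A$, are independent with probabilities $\eta\,\nu_e(y_e)\mu^{j-1}_e(1-y_e)/\mu^j_e(y_e)$. Substituting shows that the $e$th term of $V_j$ has mean
$$X_e\frac{\nu_e(y_e)}{\mu^j_e(y_e)}\,\tilde d_e,\qquad\tilde d_e=\nu_e(y_e)(\mu^{j-1}_e-\nu_e)+\nu_e(1-y_e)(\mu^j_e-\nu_e).$$
Here $|\tilde d_e|\le|d_e|$ and $|\tilde d_e-d_e|\le\epsilon|d_e|$. The conditional bias of $V_j$ is thus at most
$$\epsilon N\|d\|+\sum_{e\in A}d_e^2/\mu^j_e(y_e).$$
Given only $A$ and the entries outside $A$, the last sum has independent terms in $[0,Cp]$ and mean at most $2\|d\|^2$. By Lemma 2 and Bernstein's inequality, the bias is at most $CN\sqrt p\log N\le w/2$, except with probability $CN^{-3}$.

Each centered term of $V_j$ is bounded by $1/\eta$ and has conditional variance at most $Cp/\eta$. Since $w\le\Lambda N^2p$, Bernstein's inequality bounds the probability of a deviation of $w/2$ by $2\exp(-\eta\kappa^2/C)\le N^{-3}$. ∎

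#### A.2.2 Lemmas for the lower bound

Assume the conditions of Proposition 3. Set $q=10^4$, $x_0=2/q$ and $\gamma=1/(5q)$. Let $k$ be the largest multiple of $q$ not exceeding $\min(K/2,N^{1/3})$, so that $k\ge(\log N)/3$. Fix a map $u:[k]\to[q]$ with fibers of equal size, and put $\lambda^2=100(\log k)/N$.

Agent $i$ has type $z_i=(a_i,s_i)\in[k]\times\{\pm1\}$ and class $u_i=u(a_i)$. Call $z$ *balanced* if each value of $a_i$ occurs at most $2N/k$ times. Let $\Pi$ be the uniform law on type vectors conditioned on balance, an event of probability at least $1/2$.

For a symmetric $k\times k$ sign matrix $M$ and $r\in[0,1]$, define
$$\omega_{ij}=\lambda s_is_jM_{a_ia_j},\qquad v_{ij}=\frac\gamma{\sqrt N}\Big(\mathbf 1\{u_i=u_j\}-\frac1q\Big),$$
$$\delta=r(\omega+v),\qquad\mu=p+\sqrt{p(1-p)}\,\delta .$$
Then $|\delta_{ij}|\le2\lambda\le\sqrt p/2$, so $\mu\in\mathcal F_K$.

Let $P_0$ be the Erdős–Rényi law with parameter $p$, and let $x_e=(Y_e-p)/\sqrt{p(1-p)}$. The likelihood ratio of $P_\mu$ to $P_0$ is $L_z=\prod_e(1+\delta_ex_e)$, and $|\delta_ex_e|\le1/2$. Write $L=\mathbb E_\Pi L_z$, and let $\mathrm{ov}(z,z')$ be the fraction of agents with $a_i=a_i'$.

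**Lemma 5.** *There is a constant $c_1\in(0,1)$ such that, with $t=c_1k^2$, there is a list of at least $e^{4t}$ symmetric sign matrices, called keys, with two properties. Each key has operator norm at most $C\sqrt k$. For all keys $M,M'$,*
$$|\operatorname{tr}(B^\top MBM')|\le x_0^2+\mathbf 1\{M=M'\}\Big(\sum_a|B_{aa}|\Big)^2$$
*whenever $B$ has at most $k^{3/2}$ nonzero entries, total absolute sum at most $1$, and absolute row and column sums at most $2/k$.*

Here and below, $M=M'$ means the same position in the list.

*Proof.* Draw $4\lceil e^{4t}\rceil$ independent uniform symmetric sign matrices. Fix $B$ and two positions. If the positions differ, the trace has mean zero. Otherwise its mean is $(\sum_aB_{aa})^2+\sum_{a\ne b}B_{ab}B_{ba}$, and the last sum is at most $2/k$ in absolute value.

Changing one independent sign changes the trace by at most $32/k^2$. By bounded differences, the trace deviates from its mean by more than $x_0^2/2$ with probability at most $2e^{-k^2/C}$.

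Rounding $B$ toward zero to multiples of $k^{-3}$ preserves its constraints and changes the trace by at most $2k^{-3/2}$. There are at most $(3k^5)^{k^{3/2}}$ rounded matrices. For small $c_1$, a union bound gives the inequality for all $B$ and all pairs with probability tending to one. By (F3) and Markov's inequality, with probability at least $1/3$ a quarter of the matrices satisfy the norm bound. Keep those. ∎

**Lemma 6.** *Let $\delta,\delta'$ correspond to $(M,r,z)$ and $(M',r',z')$, where $M,M'$ are keys and $z,z'$ are independent draws from $\Pi$. Let*
$$\chi=\mathbb E_0[L_zL'_{z'}]=\prod_e(1+\delta_e\delta'_e).$$
*Let $\mathcal A$ be the event $\{rr'\,\mathrm{ov}(z,z')\le x_0\}$ if $M=M'$, and the sure event otherwise. Then $\mathbb E[\chi^2\mathbf 1_{\mathcal A}]\le\exp(k^{7/4})$.*

*Proof.* At the cost of a factor 4, we work with independent uniform types, restricted to the event that both vectors are balanced. In this proof, inner products run over all ordered $(i,j)$, including $i=j$. Then
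$$\chi^2\le\exp(4N\lambda^2+\langle\delta,\delta'\rangle)=k^{400}\exp\langle\delta,\delta'\rangle .$$
We bound $\langle\delta,\delta'\rangle$ on $\mathcal A$ by $T_1+\dots+T_5$ and bound each $\mathbb Ee^{5T_i}$.

**Step 1: splitting $\langle\omega,\omega'\rangle$.** Let $\Gamma_{aa'}$ be the sum of $s_is_i'$ over the agents in cell $(a,a')$, meaning those with $(a_i,a_i')=(a,a')$. Then $\langle\omega,\omega'\rangle=\lambda^2\operatorname{tr}(\Gamma^\top M\Gamma M')$.

Call a cell heavy if it contains more than $Nk^{-3/2}$ agents, and let $h$ be the fraction of agents in heavy cells. Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ is the restriction to heavy cells. Lemma 5 applies to $B=\Gamma_1/N$ and gives
$$|\operatorname{tr}(B^\top MBM')|\le\min\{h^2,\ x_0^2+\mathbf 1\{M=M'\}\mathrm{ov}^2\}\le h\,(x_0+\mathbf 1\{M=M'\}\mathrm{ov}).$$
On $\mathcal A$, this part of $rr'\langle\omega,\omega'\rangle$ is at most $2x_0\lambda^2N^2h=hN(\log k)/25$.

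Balance gives $\|\Gamma_1\|^2\le2hN^2/k$. By the operator norm bound, the remaining part is at most
$$C\lambda^2k\big(\|\Gamma_1\|\|\Gamma_2\|+\|\Gamma_2\|^2\big)\le hN+\frac{Ck\log^2k}N\|\Gamma_2\|^2 .$$
Hence $rr'\langle\omega,\omega'\rangle\le T_1+T_2$, where $T_1=hN(\log k)/20$ and $T_2$ is the last term displayed.

**Step 2: bounding $T_1$ and $T_2$.** For a set $\mathcal C$ of cells, the number $n(\mathcal C)$ of agents in it is Binomial$(N,|\mathcal C|/k^2)$. The set of heavy cells has $|\mathcal C|\le k^{3/2}$ and $n(\mathcal C)\ge|\mathcal C|Nk^{-3/2}$. Therefore
$$\mathbb Ee^{5T_1}\le\sum_{|\mathcal C|\le k^{3/2}}\mathbb E\exp\Big\{\big(1+\tfrac14\log k\big)n(\mathcal C)-|\mathcal C|Nk^{-3/2}\Big\}\le(k^2+1)^{k^{3/2}},$$
where each summand is at most 1 because $ek^{1/4}\le\sqrt k$.

Given $(a,a')$, the entries of $\Gamma_2$ are independent sums of at most $Nk^{-3/2}$ signs, with at most $N$ signs in total. By (F1), $\mathbb Ee^{5T_2}\le\exp(Ck\log^2k)$.

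**Step 3: the cross terms.** Let $f_l(a)$ be the sum of $s_i$ over agents with $a_i=a$ and $u_i'=l$, and let $f=\sum_lf_l$. Then
$$|\langle\omega,v'\rangle|=\frac{\lambda\gamma}{\sqrt N}\Big|\sum_lf_l^\top Mf_l-\frac1qf^\top Mf\Big|\le\frac{C\sqrt{k\log k}}N\sum_l\|f_l\|^2=:T_3 .$$
Given balanced $(a,a')$, the $f_l(a)$ are independent sums of at most $2N/k$ signs. By (F1), $\mathbb Ee^{5T_3}\le\exp(C\sqrt{k\log k})$. Treat $\langle v,\omega'\rangle$ in the same way to obtain $T_4$.

**Step 4: the last term.** We have $T_5:=\langle v,v'\rangle=\gamma^2N^{-1}\sum_{l,l'}Z_{ll'}^2$, where
$$Z_{ll'}=\sum_i\big(\mathbf 1\{u_i=l\}-1/q\big)\big(\mathbf 1\{u_i'=l'\}-1/q\big).$$
Since $5\gamma^2q^2=1/5$, Hölder's inequality and (F1) give $\mathbb Ee^{5T_5}\le e^{2/5}$.

Applying Hölder's inequality to the five terms gives $\mathbb E[\chi^2\mathbf 1_{\mathcal A}]\le\exp(Ck^{3/2}\log k)\le\exp(k^{7/4})$. ∎

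Lemma 6 shows that a large likelihood ratio forces partial recovery. Fix $(M,r)$, draw $z\sim\Pi$ and then $Y$, and draw $z'$ from the posterior given $Y$. The triple has density $L_zL_{z'}/L$ with respect to $\Pi\otimes\Pi\otimes P_0$. Hence
$$P\big(\log L\ge t,\ r^2\,\mathrm{ov}(z,z')\le x_0\big)\le e^{-t+k^{7/4}}\le1/N.\tag{A.1}$$

Next we turn a type vector $z'$ into a group. Draw $\xi_1,\dots,\xi_q$ independently and uniformly from $[3/4,1]$. Include each agent $i$ in $S$ independently with probability $\xi_{u_i'}$. If fewer than $N/2$ agents are included, take $S=[N]$. Call the result $S(z')$, and define
$$\Psi(z,S)=\frac1{N^2}\sum_l\Big(\sum_{i\in S}\big(\mathbf 1\{u_i=l\}-\tfrac1q\big)\Big)^2,$$
$$\Xi_{ll'}(z,z')=\frac1N\sum_i\big(\mathbf 1\{u_i=l\}-\tfrac1q\big)\mathbf 1\{u_i'=l'\}.$$

**Lemma 7.** *The following hold uniformly over keys, $r$, and balanced $z,z'$.*

*(a) For every $S$, $\ \sum_{i\ne j\in S}\delta_{ij}=N^{3/2}\{r\gamma\Psi(z,S)+o(1)\}$, where the sum is over ordered pairs.*

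*(b) If $\mathrm{ov}(z,z')\ge x_0$, then for fixed $\tau>0$, $\Psi(z,S(z'))\ge\tau^2$ with probability at least $1-16q^2\tau-o(1)$.*

*(c) If $\max_{l,l'}|\Xi_{ll'}(z,z')|\le N^{-1/8}$, then $\Psi(z,S(z'))\to0$ in probability.*

*Proof.* We have $\sum_{i,j\in S}v_{ij}=\gamma N^{3/2}\Psi(z,S)$. By balance and the operator norm bound, $|\sum_{i,j\in S}\omega_{ij}|\le C\lambda N^2/\sqrt k=o(N^{3/2})$. The diagonal terms contribute at most $2N\lambda$. This proves (a).

By Hoeffding's inequality,
$$\Psi(z,S(z'))=\sum_l\Big(\sum_{l'}\Xi_{ll'}\xi_{l'}\Big)^2+o_P(1),$$
which proves (c). In case (b), $\operatorname{tr}\Xi\ge x_0-1/q=1/q$, so some $\Xi_{ll}\ge q^{-2}$. The variable $\sum_{l'}\Xi_{ll'}\xi_{l'}$ then has density at most $4q^2$. It lies in $[-2\tau,2\tau]$ with probability at most $16q^2\tau$. ∎

The last lemma places the likelihood ratio in a narrow window without locating the recovery threshold.

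**Lemma 8.** *For each key there is an $r$ such that, when $z\sim\Pi$ and $Y\sim P_\mu$, the event $W=\{t\le\log L\le3t\}$ has probability at least*
$$\pi_N:=\max\Big\{1-\frac{CN\log^2k}{t^2},\ \ \frac1C\min\Big(1,\frac t{\sqrt N\log^2k}\Big)\Big\}.$$

*Proof.* Fix the key, and write $P_r$ for the joint law of $(z,Y)$. Let $L_{-e}$ be the likelihood ratio of $Y_{-e}$, the network without entry $e$, and let $m_e=\mathbb E_r[\delta_e\mid Y_{-e}]$. Then
$$L=L_{-e}(1+m_ex_e),\qquad|m_e|\le2\lambda,\qquad|m_ex_e|\le\tfrac12,\qquad r\,\partial_rL=\sum_eL_{-e}m_ex_e .$$
Since $x_e$ is centered and independent of $Y_{-e}$ under $P_0$, every smooth $\varphi$ satisfies
$$r\frac d{dr}\mathbb E_r\varphi(\log L)=\sum_e\mathbb E_0\Big[L_{-e}m_ex_e\big\{\psi(\log L)-\psi(\log L_{-e})\big\}\Big],\qquad\psi=\varphi+\varphi'.\tag{A.2}$$

**Step 1: concentration.** Changing $Y_e$ changes $\log L$ by at most $C\lambda/\sqrt p$. By Efron–Stein, $\operatorname{Var}(\log L\mid z)\le CN^2\lambda^2$.

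Changing one type changes $N-1$ link probabilities by at most $C\lambda\sqrt p$ each. It therefore changes $\mathbb E[\log L\mid z]$, which is defined for every $z$, by at most $CN\lambda^2$. Apply Efron–Stein to independent types and lose a factor 2 for conditioning on balance. Together these bounds give
$$\operatorname{Var}_r(\log L)\le CN\log^2k.\tag{A.3}$$

Let $F(r)=\mathbb E_r\log L\ge0$, so that $F(0)=0$. At $r=1$ we have $|\delta_e|\ge\lambda/2$, and
$$F(1)=\mathbb E\,\mathrm{KL}(P_\mu\|P_0)-I(z;Y)\ge\binom N2\frac{\lambda^2}{12}-N\log(2k)\ge N .$$
Since $t\le N^{2/3}$, some $r$ has $F(r)=2t$. Chebyshev's inequality gives the first bound in $\pi_N$. That bound exceeds $1/2$ unless $t\le C\sqrt N\log k$, so we assume this inequality from now on.

**Step 2: the mean rises quickly.** Suppose $P_r(\log L\ge t)\ge1/4$. Let $z'$ be a posterior draw and $S=S(z')$. By (A.1), with probability at least $1/5$ both $r$ and $\mathrm{ov}(z,z')$ exceed $x_0$. Lemma 7(a) and (b) then give $\mathbb E_r\sum_{i\ne j\in S}\delta_{ij}\ge N^{3/2}/C$.

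The set $S$ is independent of $z$ given $Y$. By Cauchy–Schwarz, $\sum_e\mathbb E_r(\mathbb E_r[\delta_e\mid Y])^2\ge N/C$. Bayes' rule gives
$$\mathbb E_r[\delta_e\mid Y]-m_e=\frac{x_e\operatorname{Var}_r(\delta_e\mid Y_{-e})}{1+m_ex_e}.$$
The mean squares of these differences sum to at most $CN^2\lambda^4=o(N)$, so $\sum_e\mathbb E_rm_e^2\ge N/C$. Take $\varphi(y)=y$ in (A.2), and use $y\log(1+y)\ge2y^2/3$ for $|y|\le1/2$. We obtain
$$rF'(r)\ge N/C.\tag{A.4}$$

**Step 3: the window cannot be skipped.** Choose a smooth nondecreasing $\varphi$ that equals 0 below $t+2$ and 1 above $3t-2$, with $|\varphi'|+|\varphi''|\le C/t$. Let $\Phi(r)=\mathbb E_r\varphi(\log L)$.

The braces in (A.2) are bounded by $C|m_ex_e|/t$. They vanish unless $\log L_{-e}\in[t+1,3t-1]$, and that event implies $W$. Hence
$$|r\Phi'(r)|\le\frac{CN\log k}t\,P_r(W).\tag{A.5}$$

We have $\Phi(0)=0$, and $\Phi(1)\to1$ by Step 1. Let $r_2$ be the first point where $\Phi=1/2$, and let $r_1$ be the last earlier point where $\Phi=1/4$. At $r_2$, $\log L\le3t$ with probability at least $1/2$, so (A.3) gives $F(r_2)\le C\sqrt N\log k$.

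Inequality (A.4) holds throughout $[r_1,r_2]$, and $F(r_1)\ge0$. It follows that $\log(r_2/r_1)\le C(\log k)/\sqrt N$. Integrating (A.5) over this interval gives
$$\frac14\le\frac{C\sqrt N\log^2k}t\,\sup_rP_r(W),$$
which is the second bound. ∎

### A.3 Propositions

**Proof of Proposition 1.** In Steps 1–3, fix $\kappa\in[N^{3/8},\Lambda N\sqrt p]$. In this range, $\beta(\kappa)\ge N^{-3}$.

**Step 1: shuffling.** After the shuffle, the mean is uniform over the relabelings of the true mean. We continue to call it $\mu$. The shuffled network $Y^0$ has law $\bar P_\mu$. By anonymity, the shuffled weights $X$ are drawn by applying the same rule to $Y^0$, independently of $\mu$ given $Y^0$. The target $\langle\mu,X\rangle$ is unchanged.

Let $f_j(\mu,A,y)$ be the probability that
$$|\langle\mu-\nu,X\rangle_A-\mathrm{med}_j(A,y,X)|>3w$$
when $X$ is drawn by applying the rule to $y$. The estimate of $\langle\mu,X\rangle_A$ errs by more than $3w$ with probability $J^{-1}\sum_j\mathbb Ef_j(\mu,A,Y^0)$. By Lemma 3, applied given $\mu$, this is at most
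$$\frac CJ\sum_j\mathbb Ef_j(\mu,A,Y^j)+CN^{-3}.\tag{A.6}$$

**Step 2: an error implies a loss of information.** Introduce an auxiliary observation $D$, equal to $\mu$ plus independent $N(0,\sigma^2)$ noise in each entry, where $\sigma=w/(3N\sqrt{\log N})$. Fix $j$, and draw $X$ by applying the rule to $Y^j$. Then $U=\langle D-\nu,X\rangle_A$ is within $w$ of $\langle\mu-\nu,X\rangle_A$, except with probability $N^{-3}$.

Let $\mathsf P$ be the law of $(A,Y^j,X,D,Y^{j-1})$. Lemma 4 gives $\mathsf P(|U-V_j|>2w)\le CN^{-3}$.

Let $\mathsf Q$ have the same marginal on $(A,Y^j,X,D)$, but draw $Y^{j-1}$ from its conditional law given $(A,Y^j)$ in the chain started from $P_*$. Under $\mathsf Q$, $\mathrm{med}_j$ is a conditional median of $V_j$ given $(A,Y^j,X,D)$. By (F2), with $\Delta_j=\mathrm{KL}(\mathsf P\|\mathsf Q)$,
$$\mathsf P(|U-\mathrm{med}_j|>2w)\le2\mathsf Q(|U-V_j|>2w)\le CN^{-3}+4\Delta_j .$$
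Therefore $\mathbb Ef_j(\mu,A,Y^j)\le CN^{-3}+4\Delta_j$.

**Step 3: the losses telescope.** Let $H_j$ be the divergence between the laws of $(A,Y^j)$ in the chains started from $\bar P_\mu$ and from $P_*$. The two chains have the same transitions. Also, $D\to Y^{j-1}\to Y^j$ is Markov given $A$, and $X$ is independent of the other variables given $Y^j$. The chain rule gives
$$\Delta_j=\big[I(D;Y^{j-1}\mid A)-I(D;Y^j\mid A)\big]+\big[H_{j-1}-H_j\big].$$
The second brackets sum to at most $H_0\le R$. The first brackets sum to $I(D;Y^0\mid A,Y^J)\le I(D;\mu\mid A,Y^J)$.

Since $\nu$ is a function of $(A,Y^J)$, we may bound this information by comparing $D$ with a Gaussian centered at $\nu$. By Lemma 2,
$$I(D;\mu\mid A,Y^J)\le\frac{\mathbb E\|\mu-\nu\|^2}{2\sigma^2}\le\frac{CN\log^2N}{\kappa^2}.$$
As $J\ge\kappa^2/(C\sqrt N\log^2N)$, expression (A.6) is at most $C\beta(\kappa)$.

**Step 4: assembling the estimator.** The same bound holds for $A^c$. Taking a median over the auxiliary randomization at most doubles the error probability. Hence
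$$P\big(|T_\kappa-\langle\mu,X\rangle|>6\kappa N\sqrt p\big)\le C\beta(\kappa).$$
This also holds for $\kappa<N^{3/8}$, where $\beta\ge1$, and for $\kappa>\Lambda N\sqrt p$, where the event is empty.

If every $I_m$ with $m\ge l$ contains the target, then $T\in I_l$, so $T$ errs by at most $12\cdot2^lN\sqrt p$. The exceptional probability is at most $C\sum_{m\ge l}\beta(2^m)\le C\beta(2^l)$. Dividing by $\langle1,X\rangle\ge c^2N^2/4$ completes the proof. ∎

**Proof of Proposition 2.** Bernstein's inequality and a union bound over at most $4^N$ pairs show that the empirical density with critical value $C\sqrt N$ has simultaneous coverage at least $1-e^{-N}$.

For the converse, fix $0<\gamma_0<\min(1/2,1-2\alpha)$. Let $\mu_{ij}=p+b\,s_is_j$ with independent uniform signs, where $b=\gamma_0\sqrt{p(1-p)/N}$. By (F1), the likelihood ratio of this mixture to $P_0$ has second moment at most $e^{\gamma_0^2}$. The two laws are thus within $\gamma_0$ in total variation.

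The larger sign class has internal density $p+b$. Suppose all intervals are shorter than $b$. Then the event that they all contain $p$ has probability at least $1-\alpha$ under $P_0$ and at most $\alpha$ under the mixture, a contradiction. ∎

**Proof of Proposition 3.**

**Step 1: two explanations of the same report.** Give each key the value of $r$ from Lemma 8. Write $L_M$ for its likelihood ratio and $\bar L$ for the average of $L_M$ over keys.

Draw a uniform key $M$, then $z\sim\Pi$, then $Y$. Draw $z'$ from the posterior given $(M,Y)$, and let $G$ consist of two copies of $S(z')$. Finally, draw $(M^*,z^*)$ from the posterior given $Y$ alone, conditionally independently of the other variables. Let $\mu$ and $\mu^*$ be the means defined by $(M,z)$ and $(M^*,z^*)$.

Given $(M,z)$, the network has law $P_\mu$, and $G$ is drawn from $Y$ by a rule that depends only on $M$. Given $(M^*,z^*)$, the network has law $P_{\mu^*}$, and $G$ is drawn from $Y$ by a single fixed rule. Both rules are anonymous because $\Pi$ is exchangeable.

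The value $\tilde\theta(Y,G)$ is the same under both explanations. By the triangle inequality,
$$2\alpha^*(\kappa;\mathcal F_K)\ge P\big(|\theta_\mu(G)-\theta_{\mu^*}(G)|>2\kappa\sqrt p/N\big).\tag{A.7}$$

**Step 2: the explanations disagree.** The event $W=\{t\le\log L_M\le3t\}$ has probability at least $\pi_N$. We remove four parts of it, each of probability at most $1/N$.

(a) The part where $r^2\,\mathrm{ov}(z,z')\le x_0$. The bound is (A.1).

(b) The part where $\bar L<1/N$. The bound holds because $Y$ has density $\bar L$ with respect to $P_0$.

(c) The part where $\bar L\ge1/N$ and $M^*=M$. Given $(M,Y)$, the probability that $M^*=M$ is at most $e^{-4t}L_M/\bar L\le Ne^{-t}\le1/N$.

(d) The part where $\bar L\ge1/N$, $M^*\ne M$ and $\max|\Xi_{ll'}(z^*,z')|>N^{-1/8}$. With respect to two independent priors and $P_0$, the vector $(M,z',M^*,z^*,Y)$ has density $L_{M,z'}L_{M^*,z^*}/\bar L$. Under $\Pi\otimes\Pi$, Hoeffding's inequality gives the condition on $\Xi$ probability at most $8q^2e^{-N^{3/4}/2}$. By Cauchy–Schwarz and Lemma 6, this part has probability at most
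$$N\big(8q^2\exp\{k^{7/4}-N^{3/4}/2\}\big)^{1/2}\le1/N,$$
where we used $k\le N^{1/3}$.

On the rest of $W$, both $r$ and $\mathrm{ov}(z,z')$ exceed $x_0$. Condition on everything except the randomization in $S(z')$. Apply Lemma 7(b) to $(z,z')$, Lemma 7(c) to $(z^*,z')$, and Lemma 7(a) to both means. With conditional probability at least $1-16q^2\tau-o(1)$,
$$\theta_\mu(G)-\theta_{\mu^*}(G)\ge\big(x_0\gamma\tau^2-o(1)\big)\sqrt{p(1-p)/N}.$$
Since $p\le1/4$, inequality (A.7) gives
$$2\alpha^*\big(x_0\gamma\tau^2\sqrt N/4;\ \mathcal F_K\big)\ge(\pi_N-4/N)\big(1-16q^2\tau-o(1)\big).$$

**Step 3: choosing $\tau$.** Recall that $t\asymp\min(K^2,N^{2/3})$. For (i), take $\tau=1/(64q^2)$ and use the second bound in $\pi_N$. That bound is at least $1/(C\sqrt N)$, so it dominates $4/N$.

For (ii), the first bound in $\pi_N$ is arbitrarily close to one when $C_\alpha$ is large. Taking $\tau$ small then makes the right side exceed $2\alpha$. ∎

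**Proof of Corollaries 1 and 2.** For $K\le\sqrt N$, the bound in Corollary 1 follows from Proposition 1 and Lemma 1. For larger $K$ it follows from Proposition 2, since simultaneous intervals are valid for every rule. Propositions 2 and 3(ii) give the order above the threshold.

The first display of Corollary 2 follows from Proposition 1 at $\kappa=\varepsilon\sqrt N$ and from Proposition 3(i).

For the second display, $(\rho^*)^2\ge\varepsilon_0^2N\,\alpha^*(\varepsilon_0\sqrt N;\mathcal F_K)$ gives the lower bound. The error of $\tilde\theta$ never exceeds $\Lambda N$ units. With $\kappa_0=N^{3/8}\log N$, it follows that
$$(\rho^*)^2\le\kappa_0^2+C\int_{\kappa_0}^{\Lambda N}\kappa\,\beta(\kappa)\,d\kappa\le C\big(N^{3/4}\log^2N+K^2\sqrt N\log^4N\big).$$
The second term dominates when $K\ge N^{1/8}$. ∎
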